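\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Relax}{\textnormal{\textsc{Relax}}}
\newcommand{\Jump}{\textnormal{\textsc{Jump}}}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{Hybrid Methods for Degenerate Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid methods locate a global minimizer of a polynomial optimization problem with moment relaxations and refine it with Newton's method.
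Their known guarantee of quadratic convergence requires a unique minimizer, linearly independent active gradients, a second-order condition, and an external test of global optimality.
We remove all four requirements.
Given only a bound on the norm of some global minimizer, our algorithm converges quadratically to a global minimizer, even if the minimizers form a singular set of positive dimension and have no Lagrange multipliers.
It follows a tilted penalty path whose conditioning deteriorates at a rate independent of the degeneracy.
The order of the relaxations is at most linear in the number of variables and inequalities, and in the degree.
For rational data, the method is deterministic, and the relaxations can be switched off after polynomially many of them have been solved.
\end{abstract}

\section{Introduction}

\subsection{Context: global minimizers of degenerate polynomial problems}

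We study the polynomial optimization problem (POP)
\begin{equation}\label{eq:POP}
f^\star=\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad g_i(x)\ge0\ \ (i\in\I),\qquad g_i(x)=0\ \ (i\in\E),
\end{equation}
under a single assumption:
\begin{equation}\tag{A}\label{eq:A}
\text{a number $R>0$ is known such that \eqref{eq:POP} has a global minimizer of norm at most $R$.}
\end{equation}
For a feasible problem, such a bound is provided by the Archimedean condition, on which the convergence theory of the moment hierarchy rests \cite{Las01,Sch05}.

Moment relaxations see the whole feasible set, but high accuracy is expensive to obtain from them.
Newton's method is accurate, but only local.
Aspman, Bareilles, Kungurtsev, Mare\v{c}ek and Tak\'a\v{c} \cite{ABKMT} joined the two.
They read a point off the relaxation, estimate its active constraints, and start Newton's method on the reduced KKT system once Smale's $\alpha$-test succeeds.
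Their main result \cite[Th.~5.1]{ABKMT} gives finite identification of the active set and quadratic convergence to the global minimizer.
It assumes that this minimizer is unique, and that it satisfies the linear independence constraint qualification (LICQ) and a second-order sufficient condition.
The algorithm stops through a test of global optimality that has to be supplied separately.
Neither the number nor the order of the relaxations is bounded.

\begin{example}[Three obstructions]\label{ex:fail}
For $f(x)=(x^2-1)^2$, a symmetric solution of the relaxation has first moment $0$, which is a local maximizer.
For $\min\{x_1: x_1^3\ge x_2^2\}$, the minimizer has no multiplier, so it does not solve the KKT system.
For $f(x)=x^4$, Newton's method on $f'=0$ is the linear iteration $x\mapsto 2x/3$.
Smale's $\alpha$ equals $1/3$ at every $x\ne0$, so the test, whose threshold is about $0.158$, fails arbitrarily close to the minimizer.
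\end{example}

Each obstruction has been studied separately.
Extraction from a flat moment matrix \cite{HL05} recovers finitely many minimizers from an exact relaxation.
For the non-flat case, see the estimators analysed in \cite{Sch25} and the support recovery of \cite{KMWM}.
Stabilized Newton methods weaken LICQ but keep a second-order condition \cite{Wri03}, and methods for non-isolated solutions assume an error bound \cite{LW26}.
Deflation restores quadratic convergence at isolated singular zeros \cite{LVZ06,GY18}, and a rank-truncated Newton iteration does so at certain non-isolated ones \cite{Zen21}.
These local methods do not address global optimality.
Symbolic algorithms \cite{BPR06,JP14} do solve degenerate instances globally, but they work with representations whose size is exponential even for generic nondegenerate problems.
To our knowledge, no combination of relaxations and Newton steps was known to converge quadratically to a global minimizer under \eqref{eq:A} alone.

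\subsection{Tilted penalty paths and Puiseux extrapolation}

\paragraph{Tilted penalty path}
We replace \eqref{eq:POP} by the minimization of a penalty polynomial $\Phi_t$ with a generic linear term of size $t^2$.
For small $t>0$, its minimizer $z(t)$ on the unit ball is unique, and it tends to a global minimizer of the POP as $t\to0$.
The inverse Hessian at $z(t)$ is $O(t^{-2})$, with the same exponent for every problem.
Hence every point within $t^4$ of $z(t)$ passes the $\alpha$-test when $t$ is small.

\paragraph{Puiseux extrapolation}
The path is a power series in $t^{1/q}$, for an unknown integer $q$.
A Taylor expansion of fixed order in this variable predicts $z(t^2)$ from $z(t)$ well enough for Newton's method to take over.
The first neglected Taylor coefficient tells us whether a guess for $q$ can be trusted.

\subsection{Contributions and outline}

We combine these tools with moment relaxations and obtain the following guarantee, stated in full as Theorem~\ref{th:main}.

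\begin{theorem}[Main result, informal]
For every POP satisfying \eqref{eq:A} and almost every tilt, the iterates of Algorithm~\ref{alg:hybrid} converge to a global minimizer.
After finitely many iterations, the relaxations no longer affect the iterates, the active set is identified, and the convergence is quadratic at a bounded cost per iteration.

Let $N=n+|\I|+1$, and let $d\ge2$ bound the degrees of the data.
All relaxations have order less than $2Nd$.
For rational data of bit size $\tau$, there is an explicit tilt for which one can stop solving relaxations after $\log_2\tau+N^{O(1)}\log_2 d$ values of $t$.
\end{theorem}

Section~\ref{sec:path} constructs the path and bounds its conditioning.
Section~\ref{sec:relax} shows how relaxations find points near it, and Section~\ref{sec:newton} shows how to follow it.
Section~\ref{sec:hybrid} describes the algorithm and proves the main theorem.

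\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\B$ for the closed unit ball of $\R^N$.
The symbol $\nabla$ denotes differentiation in $z$.
Rational polynomials have \emph{bit size} at most $\tau\ge1$ if their coefficients can be written over a common denominator using integers of at most $\tau$ bits.
Costs count exact arithmetic operations, comparisons and root extractions.

\section{A well-conditioned path of global minimizers}\label{sec:path}

In this section, we define the penalty polynomial and describe its minimizers for small $t$.

We first normalize the problem.
After scaling $x$, some global minimizer $x^\circ$ has $\|x^\circ\|\le1/4$.
After multiplying the data by positive constants, the absolute values of the coefficients sum to at most $1$ for $f$, and to at most $1/8$ for all the $g_i$, $i\in\I$, together.
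We add slack variables, set $z=(x,(u_i)_{i\in\I},u_0)\in\R^N$, and define
\[
h(z)=\Big((g_i(x)-u_i^2)_{i\in\I},\ (g_i(x))_{i\in\E},\ \|z\|^2-\tfrac14\Big).
\]
The $x$-part of every zero of $h$ is feasible.
Since $\|x^\circ\|^2+\sum_{i\in\I}g_i(x^\circ)<1/4$, the point $x^\circ$ is the $x$-part of a zero $z^\circ$ of $h$.

Let $D=1+\max(\deg f,\deg\|h\|^2)$, so that $5\le D\le 2d+1$, and let $t_0=1/(20N)\le1/40$.
For a \emph{tilt} $a\in[1,2]^N$ and $0<t\le t_0$, we put
\begin{equation}\label{eq:Phi}
\Phi_t(z)=\|h(z)\|^2+t\,f(x)+t^2\sum_{i=1}^N\big(z_i^D-a_iz_i\big).
\end{equation}

\begin{lemma}[Penalty estimates]\label{lem:penalty}
If $z\in\B$ and $\Phi_t(z)\le\min_\B\Phi_t+t^2$, then
\[
f(x)\le f^\star+5Nt,\qquad \|h(z)\|\le\tfrac32\sqrt t,\qquad \|z\|^2\le\tfrac12 .
\]
In particular, every minimizer of $\Phi_t$ on $\B$ is a zero of $\nabla\Phi_t$.
\end{lemma}
\begin{proof}
On $\B$ we have $|f|\le1$, and the sum in \eqref{eq:Phi} is at most $1+2\sqrt N\le2N$ in absolute value.
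Comparing $z$ with $z^\circ$ gives $\|h(z)\|^2+tf(x)\le tf^\star+5Nt^2$.
This proves the first bound, and also $\|h(z)\|^2\le 9t/4<1/16$.
The last component of $h$ then gives $\|z\|^2\le1/2$.
\end{proof}

The role of the tilt is to create quadratic growth on the whole ball.

\begin{lemma}[Growth under a random tilt]\label{lem:isolation}
Let $\psi:\B\to\R$ be continuous, let $c$ be uniform on an axis-parallel cube of side $\sigma$ in $\R^N$, and let $\kappa>0$.
With probability at least $1-48N^2\kappa/\sigma$, there is $\bar z\in\B$ such that
\[
\psi(z)-c^\top z\ \ge\ \psi(\bar z)-c^\top\bar z+\kappa\|z-\bar z\|^2\qquad\text{for all }z\in\B .
\]
\end{lemma}
\begin{proof}
The function $V(c)=\max_{z\in\B}(c^\top z-\psi(z))$ is convex and $1$-Lipschitz on $\R^N$.
Put $\Lambda=1/(4N\kappa)$, let $\mathbf e_i$ be the $i$-th basis vector, and consider the condition
\begin{equation}\label{eq:second}
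V(c+\eta \mathbf e_i)+V(c-\eta \mathbf e_i)-2V(c)\le\Lambda\eta^2\qquad\text{for all }\eta>0 .
\end{equation}
Fix all coordinates of $c$ except $c_i$.
The second derivative of $V$ in $c_i$ is a positive measure $\pi$ of mass at most $2$.
The left side of \eqref{eq:second} is at most $\eta\,\pi((c_i-\eta,c_i+\eta))$.
So each $c_i$ at which \eqref{eq:second} fails is the centre of an interval whose length is less than $2/\Lambda$ times its $\pi$-mass.
These $c_i$ form an open set, which has measure at most $12/\Lambda$ by Vitali's covering lemma.
Hence \eqref{eq:second} holds for all $i$ with probability at least $1-12N/(\Lambda\sigma)=1-48N^2\kappa/\sigma$.

In that event, let $\bar z$ attain $V(c)$.
Take $z\in\B$ and put $\varepsilon=V(c)-c^\top z+\psi(z)$.
Then
\[
V(c\pm\eta \mathbf e_i)\ge V(c)-\varepsilon\pm\eta z_i,\qquad V(c\mp\eta \mathbf e_i)\ge V(c)\mp\eta\bar z_i .
\]
Adding these and using \eqref{eq:second} gives $\varepsilon\ge\eta|z_i-\bar z_i|-\Lambda\eta^2$.
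The supremum over $\eta$ yields $\varepsilon\ge N\kappa|z_i-\bar z_i|^2$, and we average over $i$.
\end{proof}

\begin{definition}[Admissible tilt]\label{def:adm}
The tilt $a$ is \emph{admissible}, with constant $\kappa\in(0,t_0]$, if for every $t\in(0,\kappa]$ there is $z(t)\in\B$ such that
\begin{equation}\label{eq:growth}
\Phi_t(z)\ge\Phi_t(z(t))+\kappa t^2\|z-z(t)\|^2\qquad\text{for all }z\in\B .
\end{equation}
\end{definition}
The point $z(t)$ is then the unique minimizer of $\Phi_t$ on $\B$, and every smaller positive constant is also valid.

\begin{proposition}[The path and its limit]\label{prop:path}
Almost every $a\in[1,2]^N$ is admissible. For an admissible tilt, the following hold.
\begin{enumerate}
\item There is a least integer $q\ge1$, the \emph{ramification index}, such that for small $t$ the path is a convergent series
\begin{equation}\label{eq:puiseux}
z(t)=\sum_{e\in\{0,1/q,2/q,\dots\}}c_e\,t^e .
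\end{equation}
It satisfies $q\le(D-1)^N$.
\item The $x$-part $x^\star$ of $z^\star=c_0$ is a global minimizer of \eqref{eq:POP}.
\item There are $b>0$ and $e_0\in(0,2]$ such that $\|z(t)-z^\star\|=(b+o(1))\,t^{e_0}$ as $t\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\kappa>0$.
Let $F_t$ be the set of tilts for which no point $z(t)$ satisfies \eqref{eq:growth}.
By Lemma~\ref{lem:isolation} with $c=t^2a$ and $\sigma=t^2$, the measure of $F_t$ is at most $48N^2\kappa$.
If $a$ is not admissible, the set $\{t: a\in F_t\}$ accumulates at $0$.
This set is semialgebraic, so it contains an interval $(0,t')$.
Thus $a\in\liminf_{l\to\infty}F_{1/l}$.
By Fatou's lemma, the non-admissible tilts have measure at most $48N^2\kappa$, and $\kappa$ was arbitrary.

\emph{Item i)}
The map $t\mapsto z(t)$ is semialgebraic and bounded, so Puiseux's theorem gives \eqref{eq:puiseux}.
Write $z(t)=Z(t^{1/q})$, with $Z$ holomorphic near $0$.
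The identity $\nabla\Phi_{s^q}(Z(s))=0$ extends to complex $s$.
By \eqref{eq:growth}, $\det\nabla^2\Phi_{s^q}(Z(s))$ is nonzero for small $s>0$, hence for all small complex $s\ne0$.
By minimality of $q$, the functions $s\mapsto Z(\omega s)$ with $\omega^q=1$ are pairwise distinct.
For small $s>0$, their values are therefore $q$ distinct nonsingular complex zeros of $\nabla\Phi_{s^q}$.
B\'ezout's theorem gives the bound.

\emph{Item ii)}
Letting $t\to0$ in Lemma~\ref{lem:penalty} gives $h(z^\star)=0$ and $f(x^\star)\le f^\star$.

\emph{Item iii)}
Otherwise, \eqref{eq:puiseux} gives $z(t)-z^\star=o(t^2)$, and so $\nabla\Phi_t(z^\star)=o(t^2)$.
This is a quadratic polynomial in $t$, so its coefficient of $t^2$ vanishes: $a_i=D(z_i^\star)^{D-1}$ for all $i$.
But $\|z^\star\|=1/2$ and $D\,2^{1-D}<1\le a_i$, a contradiction.
\end{proof}

\begin{example}[A ramified path]
For $f(x)=x^4$ from Example~\ref{ex:fail}, we have $z=(x,u)$, $h=x^2+u^2-1/4$ and $D=5$.
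The path satisfies
\[
4hu=t^2(a_2-5u^4),\qquad 4hx+4tx^3=t^2(a_1-5x^4).
\]
Since $x\to0$ and $|u|\to1/2$, we get $h=O(t^2)$ and $x(t)\sim(a_1t/4)^{1/3}$.
After eliminating $h$ from the second equation and substituting $t=s^3$, $x=s\xi$, the implicit function theorem gives $q=3$.
\end{example}

\begin{remark}[Regular problems have $q=1$]\label{rem:regular}
Suppose that the global minimizer is unique and satisfies LICQ, strict complementarity and the second-order sufficient condition.
At $z^\star$, the slack $u_0$ and the slacks of the inactive constraints are nonzero, so the Jacobian $J_h(z^\star)$ is onto.
A vector in its kernel is determined by its $x$-part $v$, which is tangent to the active constraints, and by its components $w_i$ along the active slacks.
On this kernel, the Hessian of $f-\lambda^{\star\top}h$ is the usual second-order form in $v$ plus $2\sum_i\lambda_i^\star w_i^2$, so it is positive definite.
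Hence the system
\[
\nabla f-J_h^\top\lambda+t\,(Dz_i^{D-1}-a_i)_i=0,\qquad 2h+t\lambda=0
\]
is nonsingular at $(z^\star,\lambda^\star)$ when $t=0$.
Its solution $(z(t),-2h(z(t))/t)$ tends to that point, and is therefore analytic in $t$.
\end{remark}

\begin{remark}[Relation with earlier work]
Quadratic growth under generic linear perturbations is a known qualitative property of semialgebraic problems; see, e.g., \cite{BDL11}.
Lemma~\ref{lem:isolation} is a continuous analogue of the isolation lemmas of \cite{MVV87,BV06}, and its proof uses the Hardy--Littlewood maximal argument.
Its use here is to give the universal exponent $2$ in \eqref{eq:growth}.
Quadratic penalties with a random centre are used for rank-deficient real systems in \cite{WC21}.
\end{remark}

\section{Reaching the path with relaxations of bounded order}\label{sec:relax}

In this section, we approximate $z(t)$ by relaxations whose order does not grow as $t\to0$.
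This is the purpose of the terms $z_i^D$ in \eqref{eq:Phi}.
The device is due to Hanzon and Jibetean \cite{HJ03}, and its use in moment relaxations to Jibetean and Laurent \cite{JL05}.

For $y=(y_\nu)_{|\nu|\le2r}$, let $L_y$ be the linear functional with $L_y(z^\nu)=y_\nu$.
For a polynomial $g$, let $M_s(gy)$ be the matrix with entries $L_y(gz^{\nu+\nu'})$, where $|\nu|,|\nu'|\le s$.
For $r\ge\lceil D/2\rceil$, we consider the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\rho_r(t)=\inf_y\ & L_y(\Phi_t)\\
\text{s.t.}\ & y_0=1,\quad M_r(y)\succeq0,\quad M_{r-1}\big((1-\|z\|^2)y\big)\succeq0,\\
& L_y(z^\nu\,\partial_{z_i}\Phi_t)=0\quad\text{for }1\le i\le N,\ |\nu|\le2r-D+1 .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:penalty}, the moments of a Dirac measure at a minimizer are feasible, so $\rho_r(t)\le\min_\B\Phi_t$.
For feasible $y$, the point $w=(L_y(z_i))_i$ lies in $\B$, because $\|w\|^2\le L_y(\|z\|^2)\le1$.

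We assume a solver that reaches any prescribed positive optimality gap in finite time.
The procedure $\Relax(t)$ runs through the orders $r=\lceil D/2\rceil,\dots,\bar r$, where
\[
\bar r=N(D-2)+1 .
\]
At each order, it obtains a feasible $y$ and a number $\ell\le\rho_r(t)$ with $L_y(\Phi_t)\le\ell+t^{11}$.
It returns $w=(L_y(z_i))_i$ as soon as $\Phi_t(w)\le\ell+t^{11}$ or $r=\bar r$.

\begin{proposition}[Accuracy of the extracted point]\label{prop:relax}
Let $a$ be admissible with constant $\kappa$, and let $0<t\le\kappa$.
The output of $\Relax(t)$ satisfies $\|w-z(t)\|\le t^4$.
\end{proposition}
\begin{proof}
It suffices to show that $\kappa t^2\|w-z(t)\|^2\le t^{11}$.
If $\Phi_t(w)\le\ell+t^{11}$, this follows from \eqref{eq:growth}.

Suppose that $r=\bar r$.
Every monomial of degree $\bar r$ has the form $z^\nu z_i^{D-1}$ for some $i$.
It differs from $z^\nu\partial_{z_i}\Phi_t/(Dt^2)$ by a polynomial of degree less than $\bar r$.
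By the equality constraints, $z^\nu\partial_{z_i}\Phi_t$ lies in the kernel of $M_{\bar r}(y)$.
Thus $\operatorname{rank}M_{\bar r}(y)=\operatorname{rank}M_{\bar r-1}(y)$.
By the flat extension theorem of Curto and Fialkow \cite{CF00} (see also \cite[Sec.~5]{Lau09}), this equality and the two semidefinite constraints imply that $y$ is the moment sequence of a probability measure $\pi$ on $\B$.
Jensen's inequality and \eqref{eq:growth} give
\[
\kappa t^2\|w-z(t)\|^2\le\int\big(\Phi_t-\min_\B\Phi_t\big)\,d\pi\le L_y(\Phi_t)-\ell\le t^{11}.\qedhere
\]
\end{proof}

\section{Point estimation and extrapolation along the path}\label{sec:newton}

In this section, we give a computable test for points near the path, and then a step that moves from $t$ to $t^2$.

\paragraph{The $\alpha$-test}
Let $S$ be $1+3N$ plus the sum of the absolute values of the coefficients of $\|h\|^2$, and let $\Gamma=SD^3$.
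Differentiating monomials shows that $\|\nabla^k\Phi_t\|\le SD^k$ on $\B$.
In particular, the Hessian $H=\nabla^2\Phi_t(z)$ has norm at most $\Gamma$ and is $\Gamma$-Lipschitz on $\B$.
When $H$ is invertible, we put
\[
\mu(z)=\|H^{-1}\|_F,\qquad\beta(z)=\|H^{-1}\nabla\Phi_t(z)\|,\qquad\hat\alpha_t(z)=\Gamma\mu(z)\beta(z).
\]
We say that $z$ is \emph{certified for $t$} if $\|z\|\le9/10$, $H$ is invertible, and $\hat\alpha_t(z)\le t$.

On $\B$ we have $SD^2\mu\ge1$, so $(\mu SD^{k+1})^{1/(k-1)}\le\Gamma\mu$ for all $k\ge2$.
Thus $\hat\alpha_t$ is an upper bound on Smale's $\alpha$ for the system $\nabla\Phi_t=0$.
A certified point is therefore an approximate zero in the sense of \cite{Sma86}.

\begin{proposition}[Certified points]\label{prop:kant}
Let $z$ be certified for $t\le t_0$.
Newton's method on $\nabla\Phi_t$ from $z$ is well defined, and it converges to a zero $\zeta\in\B$ with $\|z-\zeta\|\le2\beta(z)$.
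Its error after $l$ steps is at most $(2t)^{2^l}$.
No other zero in $\B$ is at distance less than $1/(\Gamma\mu(z))$ from $z$.
\end{proposition}
\begin{proof}
Since $\Gamma\mu\ge1$, we have $\beta\le t\le1/40$, so the ball of radius $2\beta$ around $z$ lies in $\B$.
As $\hat\alpha_t\le1/2$, the Newton--Kantorovich theorem \cite[Th.~12.6.2]{OR70} applies.
It gives the existence and uniqueness claims, and the error bound $(2\hat\alpha_t)^{2^l}/(2^l\Gamma\mu)$.
\end{proof}

In this situation, we say that $z$ \emph{represents} $\zeta$.
Two points $z,w$ certified for the same $t$ represent the same zero if and only if
\begin{equation}\label{eq:same}
\|z-w\|\le2\beta(z)+2\beta(w).
\end{equation}
Necessity is the triangle inequality.
For sufficiency, suppose that $\beta(w)\le\beta(z)$.
The zero represented by $w$ is then within $6\beta(z)<1/(\Gamma\mu(z))$ of $z$, so it is the zero represented by $z$.

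\begin{lemma}[Radius of certification]\label{lem:basin}
Suppose that \eqref{eq:growth} holds for some $t\le t_0$ and $\kappa>0$.
If $\|z-z(t)\|\le\kappa t^3/(2\Gamma\sqrt N)$, then $\nabla^2\Phi_t(z)\succeq\kappa t^2I$, and $z$ is certified for $t$ and represents $z(t)$.
\end{lemma}
\begin{proof}
Let $\varepsilon=\|z-z(t)\|$.
By \eqref{eq:growth}, $\nabla^2\Phi_t(z(t))\succeq2\kappa t^2I$.
Hence $2\kappa t^2\le\Gamma$ and $\varepsilon\le t/4$, so $\|z\|\le9/10$ by Lemma~\ref{lem:penalty}.
Since $\Gamma\varepsilon\le\kappa t^2$, we get $\nabla^2\Phi_t(z)\succeq\kappa t^2I$ and $\mu(z)\le\sqrt N/(\kappa t^2)$.
Expanding $0=\nabla\Phi_t(z(t))$ around $z$ gives $\beta(z)\le\varepsilon+\Gamma\varepsilon^2/(2\kappa t^2)\le2\varepsilon$.
Therefore $\hat\alpha_t(z)\le2\Gamma\mu(z)\varepsilon\le t$.
This also shows that $\varepsilon<1/(\Gamma\mu(z))$, so the represented zero is $z(t)$.
\end{proof}

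\begin{remark}[Polynomial accuracy triggers the test]
Fix $t\le t_0$ and $\delta\in(0,1)$, draw $a$ uniformly, and let $\kappa=\delta/(48N^2)$.
By Lemmas~\ref{lem:isolation} and~\ref{lem:basin}, with probability at least $1-\delta$, every $w\in\B$ with
$\Phi_t(w)-\min_\B\Phi_t\le\kappa^3t^8/(4\Gamma^2N)$
is certified and represents the minimizer of $\Phi_t$ on $\B$.
This threshold involves no condition number of \eqref{eq:POP}.
\end{remark}

\paragraph{The extrapolation step}
Let $m\ge1$ be an integer, which we regard as a guess for $q$, and let $p=10m$.
If $H=\nabla^2\Phi_t(z)$ is invertible, the equations
\begin{equation}\label{eq:curve}
\nabla\Phi_{t(1+\theta)^m}(\zeta(\theta))=\nabla\Phi_t(z),\qquad\zeta(0)=z,
\end{equation}
define an analytic curve $\zeta(\theta)=\sum_{i\ge0}T_i(t,z)\theta^i$ near $\theta=0$.
We have $T_0=z$.
For $i\ge1$, the vector $-HT_i$ is the coefficient of $\theta^i$ in $\nabla\Phi_{t(1+\theta)^m}(\sum_{l<i}T_l\theta^l)$.
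So one factorization of $H$ serves for all the $T_i$.
The parameter $t(1+\theta)^m$ equals $t^2$ at $\theta=t^{1/m}-1$, which leads to the predictor
\[
P(t,z)=\sum_{i=0}^{p-1}T_i(t,z)\,(t^{1/m}-1)^i .
\]

For $z$ certified for $t$, the procedure $\Jump(z,t,m)$ makes $\lceil\log_2(4p+12)\rceil$ Newton steps on $\nabla\Phi_t$ from $z$, reaches a point $\hat z$, and outputs $P(t,\hat z)$.
The output is \emph{accepted} if it is certified for $t^2$ and $\|T_p(t,\hat z)\|\le t^9$.

The next result shows that the right guess passes the test on $T_p$, and that any other guess which passes it is harmless.

\begin{proposition}[Squaring the parameter]\label{prop:jump}
Let $a$ be admissible and fix $m\ge1$.
For all small enough $t>0$ and all $\hat z$ with $\|\hat z-z(t)\|\le(2t)^{4p+12}$, the matrix $\nabla^2\Phi_t(\hat z)$ is invertible, and:
\begin{enumerate}
\item if $\|T_p(t,\hat z)\|\le t^9$, then $\|P(t,\hat z)-z(t^2)\|\le t^8$;
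\item if $m=q$, then $\|T_p(t,\hat z)\|\le t^9$.
\end{enumerate}
\end{proposition}
\begin{proof}
The constants in this proof may depend on the problem, on $a$ and on $m$, but not on $t$ or $\hat z$.

We first take the base point on the path.
For $z=z(t)$, the curve \eqref{eq:curve} is $\zeta(\theta)=z(t(1+\theta)^m)$.
By \eqref{eq:puiseux},
\begin{align*}
T_i(t,z(t))&=\sum_e\binom{me}{i}c_et^e,\\
P(t,z(t))-z(t^2)&=\sum_ec_et^e\bigg[\sum_{i=0}^{p-1}\binom{me}{i}(t^{1/m}-1)^i-t^e\bigg].
\end{align*}
If $me\in\{0,\dots,p-1\}$, then the bracket vanishes by the binomial formula, and $\binom{me}{p}=0$.
For every other $e$ we have $\binom{me}{p}\ne0$.
The brackets and the binomial coefficients are bounded by a polynomial in $e$, uniformly in $t\in(0,1)$.
Let $e'$ be the least exponent with $c_{e'}\neq0$ and $me'\notin\{0,\dots,p-1\}$.
Then $\|T_p(t,z(t))\|$ is asymptotic to a positive multiple of $t^{e'}$, and the prediction error is $O(t^{e'})$.
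If there is no such exponent, both quantities vanish.
In either case, there is a constant $C$ such that, for small $t$,
\begin{equation}\label{eq:indicator}
\|P(t,z(t))-z(t^2)\|\le C\,\|T_p(t,z(t))\| .
\end{equation}
When $m=q$, every $me$ is an integer. Then $e'\ge p/q=10$ if it exists, so
\begin{equation}\label{eq:right}
\|T_p(t,z(t))\|=O(t^{10})\qquad\text{if }m=q .
\end{equation}

We now move the base point to $\hat z$.
Consider the differential operator
\[
\Theta=t\,\partial_t-t\,\big(H^{-1}\partial_t\nabla\Phi_t\big)^\top\nabla ,
\]
acting on functions of $(t,z)$.
Along the curve $\theta\mapsto(t(1+\theta)^m,\zeta(\theta))$, the derivation $(1+\theta)\frac{d}{d\theta}$ acts as $m\Theta$.
Applying it to $(1+\theta)^i\zeta^{(i)}(\theta)/i!$ gives, by induction,
\begin{equation}\label{eq:rec}
T_0=z,\qquad (i+1)\,T_{i+1}=(m\Theta-i)\,T_i .
\end{equation}
Any first derivative of $H^{-1}$ has the form $-H^{-1}(\partial H)H^{-1}$.
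Hence $T_i$ is a polynomial in $t$, $z$ and the entries of $H^{-1}$, of degree at most $2i$ in these entries.
For the derivative of $T_i$ in $z$, this degree is at most $2i+1$.

For small $t$, Lemma~\ref{lem:basin} gives $H\succeq\kappa t^2I$ on the segment from $z(t)$ to $\hat z$.
So $\nabla^2\Phi_t(\hat z)$ is invertible, and for $i\le p$,
\[
\|T_i(t,\hat z)-T_i(t,z(t))\|=O(t^{-4p-2})\,(2t)^{4p+12}=O(t^{10}).
\]
Since $|t^{1/m}-1|\le1$, we also have $\|P(t,\hat z)-P(t,z(t))\|=O(t^{10})$.
Item ii) now follows from \eqref{eq:right}.
Under the hypothesis of item i), \eqref{eq:indicator} gives $\|P(t,\hat z)-z(t^2)\|=O(t^9)$, which is at most $t^8$ for small $t$.
\end{proof}

\begin{remark}[Relation with endgames]
Extrapolating in $t^{1/m}$ and trying successive values of $m$ is the power series endgame of Morgan, Sommese and Wampler \cite{MSW92}.
See \cite{KKZ26} for a superlinear endgame at isolated zeros of corank one.
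Reparametrization by the ramification index is studied for central and critical paths in \cite{BM23,BM25}, and is used in superlinear interior-point methods for semidefinite programs in \cite{MST26}.
In our setting, \eqref{eq:growth} allows us to fix the order $10m$ and the threshold $t^9$ once for all problems, and the path consists of global minimizers of nonconvex functions.
\end{remark}

\section{A hybrid method without regularity assumptions}\label{sec:hybrid}

In this section, we assemble the relaxations, the test and the extrapolation step into one algorithm.

\subsection{Description of the algorithm}

Algorithm~\ref{alg:hybrid} uses the parameters $t_j=t_0^{2^j}$, and we call $j$ the \emph{level}.
It stores a list of points of consecutive levels, in which the point $z_{[j]}$ is certified for $t_j$.
The last level in the list is $J$.

\paragraph{Global phase}
The procedures $\Relax(t_0),\Relax(t_1),\dots$ run in turn, up to a cutoff level $K$, which may be infinite.
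Each iteration gives them a fixed number of operations, so the local phase does not wait for them.

\paragraph{Restart}
When the global phase returns a certified point, we compare it with the stored point of the same level by \eqref{eq:same}.
If the two represent different zeros, or if there is no such stored point, the list restarts from the new point.
This takes the place of the global optimality test of \cite{ABKMT}.

\paragraph{Local phase}
We try to extend the list by one level, using the smallest accepted guess $m$.
The last point of the list is the current iterate $z^k$, and $x^k$ is its $x$-part.

\begin{algorithm}[ht]
\caption{Hybrid method along the tilted penalty path}\label{alg:hybrid}
\begin{algorithmic}[1]
\Require normalized POP, tilt $a\in[1,2]^N$, cutoff $K\in\mathbb N\cup\{\infty\}$
\State $j\gets0$; start with an empty list
\For{$k=1,2,\dots$}
  \If{$j\le K$}
    \State advance $\Relax(t_j)$ by a fixed number of operations
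    \If{it returns a point $w$}
      \If{$w$ is certified for $t_j$, and $z_{[j]}$ is absent or represents another zero}
        \State replace the list by the single point $z_{[j]}=w$; $J\gets j$ \Comment{restart}
      \EndIf
      \State $j\gets j+1$
    \EndIf
  \EndIf
  \If{the list is not empty}
    \State try $\Jump(z_{[J]},t_J,m)$ for $m=1,\dots,k$, until an output is accepted
    \State if one is accepted, append it as $z_{[J+1]}$ and set $J\gets J+1$
    \State $z^k\gets z_{[J]}$; \ $\mathcal A^k\gets\{i\in\I: g_i(x^k)\le1/k\}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantees for Algorithm~\ref{alg:hybrid}}

Let $C_\Phi$ be the length of a division-free straight-line program that evaluates $\nabla\Phi_t(z)$ and $\nabla^2\Phi_t(z)$ from $(t,z)$.

\begin{theorem}[Quadratic convergence for every POP]\label{th:main}
Consider a POP \eqref{eq:POP} that satisfies \eqref{eq:A}, normalized as in Section~\ref{sec:path}.
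Let the tilt be admissible, as almost every tilt is, and let $z^\star$, $x^\star$ and $q$ be as in Proposition~\ref{prop:path}.
There is a level $\hat\jmath$ such that, for every cutoff $\hat\jmath\le K\le\infty$, Algorithm~\ref{alg:hybrid} has the following properties.
\begin{enumerate}
\item It uses only relaxations of order at most $N(D-2)+1$.
There is $\hat k$ such that each iteration $k>\hat k$ makes no restart, increases $J$ by one, and costs $O(q^4(C_\Phi+N^3))$ operations.
Its iterate $z^k$ is certified and represents $z(t_J)$.
Moreover, $f(x^k)\le f^\star+5Nt_J$, and $x^k$ violates no constraint by more than $\frac32\sqrt{t_J}$.
\item The sequence $(z^k)$ converges to $z^\star$, whose $x$-part is a global minimizer of \eqref{eq:POP}, and
\[
\lim_{k\to\infty}\frac{\|z^{k+1}-z^\star\|}{\|z^k-z^\star\|^2}<\infty .
\]
For all large $k$, $\mathcal A^k=\{i\in\I:g_i(x^\star)=0\}$.
\end{enumerate}
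Furthermore, there are absolute integer constants $c_1,c_2$ such that:
\begin{enumerate}\setcounter{enumi}{2}
\item If $f$ and $\|h\|^2$ are rational of bit size at most $\tau$, and $\Delta=D^{N^{c_1}}$, then the tilt $a_i=1+2^{-\tau\Delta^i}$ is admissible.
For this tilt, one can take
\[
\hat\jmath\le\log_2\tau+N^{c_2}\log_2D .
\]
\end{enumerate}
\end{theorem}

We make three comments on the statement.
\begin{itemize}
\item Under the hypotheses of \cite[Th.~5.1]{ABKMT}, the limit $x^\star$ is the unique minimizer.
The least-squares multiplier is then Lipschitz near $x^\star$ by LICQ, so its error at $x^k$ is $O(\|z^k-z^\star\|)$.
If strict complementarity also holds, then $q=1$ by Remark~\ref{rem:regular}, and an iteration costs $O(C_\Phi+N^3)$, like a Newton step.
\item The choice $K=\infty$ needs no knowledge of $\hat\jmath$ and applies to real data.
The global phase then keeps running, with no further effect on the iterates.
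For rational data, item iii) gives a finite cutoff in advance.
\item Degeneracy affects $\hat\jmath$, $\hat k$, $q$ and the asymptotic error constant, but not the order of convergence.
Our general bound on $q$ is exponential, and the level in item iii) corresponds to exponentially many digits.
We do not claim a better worst-case bit complexity than that of symbolic methods, and we have not computed $c_1$ and $c_2$.
\end{itemize}

For item iii), we use quantifier elimination \cite[Th.~14.16]{BPR06} in the following coarse form.
Consider a prenex formula over $\R$ with at most four blocks of quantifiers, $v\ge2$ variables in all, and a bounded number of polynomials of degree at most $d'\ge2$.
It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(d')^{v^{O(1)}}$.
If the input polynomials have integer coefficients of at most $\tau$ bits, then the output polynomials have integer coefficients of at most $\tau(d')^{v^{O(1)}}$ bits.

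By Cauchy's bound, a nonzero univariate integer polynomial with coefficients of at most $B$ bits has no root in $(0,2^{-B-1}]$.
For such a formula with integer coefficients and one free variable, it follows that
\begin{equation}\label{eq:transfer}
\text{if it holds on some interval }(0,s'),\text{ then it holds on }\big(0,\,2^{-\tau (d')^{v^{O(1)}}}\big].
\end{equation}

\begin{lemma}[Explicit thresholds]\label{lem:effective}
There is an absolute integer constant $c_1$ such that the following hold with $\Delta=D^{N^{c_1}}$.
\begin{enumerate}
\item If $f$ and $\|h\|^2$ have bit size at most $\tau$, then the tilt $a_i=1+2^{-\tau\Delta^i}$ is admissible.
\item Let $a$ be admissible, let $\Phi$ have bit size at most $\tau'$ as a polynomial in $(t,z)$, and let $\bar t=2^{-\tau'\Delta}$.
Then $a$ is admissible with a constant $\kappa\ge2\Gamma\sqrt N\,\bar t$.
Moreover, the conclusions of Proposition~\ref{prop:jump} hold for all $m\le q$ and $0<t\le\bar t$.
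\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Item i)}
We use the standard replacement of a generic point by a sequence of widely separated scales, as in \cite{Koi99}.
Definition~\ref{def:adm} is a formula in the free variables $a$, with quantifiers $\exists\kappa\,\forall t\,\exists z(t)\,\forall z$.
It has $O(N)$ variables and degree $O(D)$.
Eliminate the quantifiers, and let $Q$ be the product of the nonzero polynomials in the result.
Near a point where $Q\ne0$, the truth value of the formula is constant.
Non-admissible tilts have measure zero in $[1,2]^N$, so every $a$ in this cube with $Q(a)\ne0$ is admissible.

For $c_1$ large enough, the polynomial $Q(1+b_1,\dots,1+b_N)$ has degree less than $\Delta$ and coefficients of at most $\tau\Delta-1$ bits.
The substitution $b_i=\xi^{\Delta^{i-1}}$ sends its monomials to distinct powers of $\xi$.
The result is a nonzero polynomial with the same coefficients.
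By Cauchy's bound, it does not vanish at $\xi=2^{-\tau\Delta}$.

\emph{Item ii)}
The statement that $a$ is admissible with constant $\kappa$ is a formula in the single variable $\kappa$, and it holds for all small $\kappa>0$.
By \eqref{eq:transfer}, it holds for some $\kappa\ge2^{-\tau'D^{N^{O(1)}}}$.
Since $\log_2\Gamma=O(\tau'+N\log D)$, the first claim follows for $c_1$ large enough.

Now fix $m\le q\le D^N$.
Multiplying $\Phi$ by its common denominator changes neither its minimizers nor the operator $\Theta$.
We may therefore assume that $\Phi$ has integer coefficients.
Let $\chi=\det H$.
The operator $\Theta'=\chi\Theta$ has integer polynomial coefficients.
By \eqref{eq:rec}, $T_i=U_i/(i!\,\chi^{2i})$, where
\[
U_0=z,\qquad U_{i+1}=m\big(\chi\,\Theta'U_i-2i\,U_i\,\Theta'\chi\big)-i\chi^2U_i .
\]
For $i<p$, each step adds $O(ND)$ to the degree.
It multiplies the sum of the absolute values of the coefficients by at most $2^{\tau'(mND)^{O(1)}}$.
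So $U_0,\dots,U_p$ and $p!\,\chi^{2p}$ have degree $D^{O(N)}$ and bit size $\tau'D^{O(N)}$.

Put $t=s^m$, and consider the following statement about $s$:
for all $z,z',\hat z$, if $z$ minimizes $\Phi_t$ on $\B$, $z'$ minimizes $\Phi_{t^2}$ on $\B$, and $\|\hat z-z\|\le(2t)^{4p+12}$, then $\chi(t,\hat z)\ne0$ and both items of Proposition~\ref{prop:jump} hold with $z'$ in place of $z(t^2)$.
After squaring norms and clearing denominators, this is a formula with two blocks of quantifiers and $O(N)$ variables.
It involves a bounded number of polynomials, of degree $D^{O(N)}$ and bit size $\tau'D^{O(N)}$.
It holds for all small $s>0$ by Proposition~\ref{prop:jump}.
By \eqref{eq:transfer}, it holds for $0<s\le2^{-\tau'D^{N^{O(1)}}}$, uniformly in $m$.
Since $m\le D^N$, this covers all $t\le\bar t$ when $c_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\kappa$ be an admissibility constant.
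Choose $0<\bar t\le\kappa/(2\Gamma\sqrt N)$ such that the conclusions of Proposition~\ref{prop:jump} hold for all $m\le q$ and $t\le\bar t$.
Let $\hat\jmath$ be the first level with $t_{\hat\jmath}\le\bar t$.
For $t\le\bar t$, Lemma~\ref{lem:basin} shows that every point within $t^4$ of $z(t)$ is certified and represents $z(t)$.
This has two consequences for $t\le\bar t$.
\begin{itemize}
\item[(a)] The output of $\Relax(t)$ represents $z(t)$, by Proposition~\ref{prop:relax}.
\item[(b)] Suppose that $z$ represents $z(t)$.
By Proposition~\ref{prop:kant}, the point $\hat z$ computed in $\Jump(z,t,m)$ is within $(2t)^{4p+12}$ of $z(t)$.
By Proposition~\ref{prop:jump}, the guess $m=q$ passes the test on $T_p$, and its output is within $(t^2)^4$ of $z(t^2)$, so it is accepted.
The smallest accepted guess is therefore at most $q$.
By the same proposition, its output is also within $(t^2)^4$ of $z(t^2)$, and so represents $z(t^2)$.
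\end{itemize}

\emph{Item i)}
The bound on the order holds by construction.
Every call to $\Relax$ terminates and $K\ge\hat\jmath$, so $\Relax(t_{\hat\jmath})$ returns at some iteration $k_0$.
By (a), after the restart test of that iteration, the list contains a point of level $\hat\jmath$ that represents $z(t_{\hat\jmath})$.
Any stored points of higher level were obtained from it by successive jumps, each with the smallest accepted guess.
By (b), every stored point of level $l\ge\hat\jmath$ then represents $z(t_l)$.
By (a) and (b), later restarts and jumps preserve this property.

Let $\hat k=\max(k_0,q)$.
At each iteration $k\ge\hat k$, when the local phase begins, the list contains the last level $j-1$ completed by the global phase.
The local phase succeeds by (b), so afterwards the list also contains level $j$.
When $\Relax(t_j)$ returns, its output and $z_{[j]}$ thus represent the same zero.
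So no restart occurs after iteration $\hat k$, and each later iteration increases $J$ by one and gives
\begin{equation}\label{eq:close}
\|z^k-z(t_J)\|\le t_J^4 .
\end{equation}
Since $\Gamma t_J\le1$, it follows that $\Phi_{t_J}(z^k)-\min_\B\Phi_{t_J}\le\Gamma t_J^8/2\le t_J^2$.
Lemma~\ref{lem:penalty} gives the bounds on the objective and on the constraints.

A Newton step, an $\alpha$-test and a restart test each cost $O(C_\Phi+N^3)$.
A call to $\Jump$ makes $O(\log p)$ Newton steps, one test, one further factorization, $p$ linear solves, and $p$ evaluations of $\nabla\Phi$ on series truncated at order $p$.
Each such evaluation costs $O(p^2C_\Phi)$, so the call costs $O(m^3(C_\Phi+N^3))$.
We sum over $m\le q$.

\emph{Item ii)}
The point $x^\star$ is a global minimizer by Proposition~\ref{prop:path}.
Since $e_0\le2$, the same proposition and \eqref{eq:close} give
\[
\|z^k-z^\star\|=(b+o(1))\,t_J^{e_0}.
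\]
Each iteration squares $t_J$, so $z^k\to z^\star$ and the ratio in the statement tends to $1/b$.
In particular, $g_i(x^k)=g_i(x^\star)+o(1/k)$ for all $i\in\I$.
For large $k$, the inequality $g_i(x^k)\le1/k$ therefore holds exactly when $g_i(x^\star)=0$.

\emph{Item iii)}
The given tilt is admissible by Lemma~\ref{lem:effective}~i), and with it $\Phi$ has bit size at most $\tau'=3\tau\Delta^N$.
By Lemma~\ref{lem:effective}~ii), we may take $\bar t=2^{-\tau'\Delta}$ at the start of the proof.
Since $t_j\le2^{-2^j}$, we obtain
\[
\hat\jmath\le\lceil\log_2(\tau'\Delta)\rceil\le\log_2\tau+(N+1)N^{c_1}\log_2D+3 ,
\]
which has the stated form because $N\ge2$.
\end{proof}

\section{Conclusions}

Quadratic convergence of a hybrid method to a global minimizer needs neither uniqueness, nor a constraint qualification, nor a second-order condition.
A generic tilt gives a path of global minimizers with a universal conditioning exponent.
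Relaxations of bounded order find this path, and Newton steps with Puiseux extrapolation follow it to its end.
For rational data, an a priori bound on the number of relaxations replaces the test of global optimality.

Our analysis is in exact arithmetic, and we have not tested the method numerically.
We leave open whether the cost of an iteration can be made independent of the ramification index.

\end{document}
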